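# FREEZING THE VIEWS IN GRAPH CONTRASTIVE LEARNING: SPURIOUS FEATURES AND THE NUMBER OF VIEW PAIRS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent method for graph contrastive learning (GCL) splits every neighborhood into two disjoint halves and reuses this single pair of views throughout training. We ask how many frozen pairs are needed to replace freshly sampled ones, uniformly over node features. For linear neurons on regular graphs, the answer is exactly two. On graphs of growing girth, every single pair admits an encoder that asymptotically attains the global minimum of the contrastive loss and is independent of the labels. In contrast, every regular graph has two pairs that preserve the cross-view score of every feature up to absolute constants. The proof rests on a new lower bound of Kadison–Singer type for vectors of large leverage. For thresholded ReLU neurons, no bounded number of pairs excludes spurious agreement. With $R$ pairs and $K$ neighbors per view, we determine the optimal squared error to be $1/(RK)$, up to a factor $\log K$, for $R\le K/2-1$. No constant depends on the number of nodes or the feature dimension.

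## 1 INTRODUCTION

GCL trains a graph neural network to represent a node similarly in two augmented views, which are usually resampled at every step (Zhu et al., 2020). Anonymous (2027) study views in which each node keeps itself and one of two disjoint sets of $K$ neighbors. They argue that training prefers features with a large neighborhood correlation score $\alpha\rho^2(K+1)$. Their method, TGNA, selects one such pair of views and freezes it.

Freezing changes what the loss tests. Fresh views test a feature against every way of halving each neighborhood. A frozen pair tests it against one way, so a feature that no two neighbors share might pass. This suggests the following question:

*How many frozen pairs of neighborhood halves are needed before agreement on them means agreement on fresh views?*

### 1.1 Major Contributions

We use the views and the one-layer encoder of Anonymous (2027), on an arbitrary $2K$-regular graph with arbitrary node features.

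**Spurious features under one pair.** On a graph of large girth, every frozen pair gives a nearly maximal score to some feature supported on an independent set. Combinations of such features asymptotically minimize the contrastive loss and are independent of the labels. This holds even if the views are chosen with knowledge of the labels.

**Sufficiency of two pairs.** Every regular graph has two frozen pairs that preserve the scores of all linear neurons up to absolute constants. The pairs depend only on the graph.

**The cost of thresholds.** For symmetrized ReLU neurons with arbitrary nonnegative biases, we bound the error of the best $R$ frozen pairs from above and below. The bounds match up to one logarithm.

### 1.2 Other related work

**Views and Neighbor Sampling.** Contrastive losses can have uninformative minimizers (Robinson et al., 2021; Saunshi et al., 2022). Ours are created by freezing, and they lose their alignment under fresh views. Shidani et al. (2024) study losses with many views, and Shan et al. (2026) show that message passing aligns positive pairs before training. Sato et al. (2019) bound the error of neighbor sampling for a given network. A frozen sample must also work for weights chosen after it. We know of no earlier bound on the number of frozen pairs in this setting.

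**Kadison–Singer Theory.** Matrix concentration shows that $O(\log n)$ random pairs suffice for linear neurons on $n$ nodes (Tropp, 2012). Marcus et al. (2015) removed the dimension dependence from such selection problems. Two-sided and algorithmic versions are due to Kyng et al. (2020), Bownik (2024) and Jadbabaie et al. (2026), among others. This theory needs summands of small leverage, and it gives a large constant number of pairs (Appendix D). With two pairs, a summand can have leverage close to $1/2$, where the error terms exceed the main term.

Brown et al. (2024) maximize the smallest eigenvalue under partition constraints in constant dimension. Closest in technique, Chen & Liu (2026) differentiate a determinant repeatedly in each variable to select linearly independent vectors from prescribed groups. We need the opposite regime, in which the selected vectors outnumber the dimension and must span the space robustly.

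## 2 Problem Formulation: Frozen Neighborhood Views

**Graph.** Let $\mathcal G$ be a simple $D$-regular graph on $n$ nodes, where $D=2K$ and $K\ge5$. Write $A$ for its adjacency matrix and $\mathcal N(v)$ for the neighborhood of $v$. Set $M=A+2I$.

**Views.** A *split* is a matrix $S$ whose row $s_v$ equals $+1$ on $K$ neighbors of $v$, $-1$ on the other $K$, and $0$ elsewhere. As in TGNA, $S$ need not be symmetric. Averaging each node with one half of its neighborhood gives the operators
$$P_\pm=\frac{M\pm S}{2K+2}.$$
A *schedule* $\mathcal S=(S_1,\dots,S_R)$ consists of $R$ frozen splits, used with equal weights. *Fresh* views use a uniformly random split and are marked by $\infty$.

**GNN encoder.** Given features $X\in\mathbb R^{n\times d_1}$, a neuron with weight $w$ has *signal* $f=Xw$. Its outputs in the two views are $\phi_b(P_\pm f)$, where
$$\phi_b(x)=\mathrm{ReLU}(x-b)-\mathrm{ReLU}(-x-b),\qquad b\ge0.$$
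The neuron is linear when $b=0$. We seek guarantees for all $X$, so $f$ ranges over $\mathbb R^n$. A single $X$ of rank $n$ already realizes every signal. Features with independent Gaussian noise have this rank almost surely when $d_1\ge n$.

**Contrastive loss.** A linear encoder of width $m$ is a matrix $F\in\mathbb R^{n\times m}$ of signals. Let $z_v^\pm$ be the normalized rows of $P_\pm F$, and let $\pi$ be the empirical distribution of these $2n$ unit vectors. The full-batch InfoNCE loss with cosine similarity is, up to an additive constant,
$$\mathcal L_S(F)=-\frac1{\tau n}\sum_v\langle z_v^+,z_v^-\rangle+\int\log\int e^{\langle x,x'\rangle/\tau}\,d\pi(x')\,d\pi(x).$$
Among probability measures on the sphere, the uniform measure $\upsilon$ minimizes the second term (Wang & Isola, 2020, proof of Theorem 1). Hence every encoder, linear or not, has loss at least
$$\mathcal L^\star=-1/\tau+\log\int e^{x_1/\tau}\,d\upsilon(x).$$

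## 3 Theoretical Analysis of Frozen Views

### 3.1 Main Theoretical Insights

**(I1) One pair gives too few tests.** It imposes $n$ linear tests on an $n$-dimensional space of signals. On a locally tree-like graph, this square system has approximate null vectors that survive aggregation (Theorem 3.1).

**(I2) Two pairs give enough.** The $2n$ tests can always be chosen to be well conditioned, although each is a balanced sign vector on a prescribed neighborhood (Theorem 3.2).

**(I3) Thresholds switch tests off.** A neuron passes every test at a node where it is silent. Neurons that fire rarely therefore require more pairs (Theorem 3.4).

### 3.2 Measures of Agreement

**Score of a linear neuron.** The sum and difference of the two views are proportional to $Mf$ and $Sf$. Define
$$N_{\mathcal S}=\frac1R\sum_rS_r^\top S_r,\qquad Q_{\mathcal S}=N_{\mathcal S}+\frac{M^2}{K},\qquad \mathrm{sc}_{\mathcal S}(f)=\frac{\|Mf\|^2}{f^\top Q_{\mathcal S}f},$$
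with score $0$ if $Mf=0$. This is a signal-to-noise ratio, smoothly capped at $K$. Define $Q_\infty$ and $\mathrm{sc}_\infty$ likewise from $N_\infty=\mathbb E\,S^\top S$. Appendix A shows that
$$DI\preceq Q_\infty\preceq4DI.\tag{1}$$
If $Af=\lambda Df$, then $\mathrm{sc}_\infty(f)$ is within a factor $2$ of $K(\lambda+1/K)^2$. The score is thus a spectral counterpart of $\alpha\rho^2(K+1)$.

**Disagreement of a thresholded neuron.** Let $\Delta^{\mathcal S}(f,b)\in\mathbb R^n$ be the average over the schedule of
$$|\phi_b(P_+f)-\phi_b(P_-f)|,$$
taken node by node. Let $\Delta^\infty(f,b)$ be the expectation of this vector under fresh views.

### 3.3 Formal Theoretical Results

**Theorem 3.1 (One pair creates spurious features).**

*(a) Let $T\ge1$ be an integer, and suppose $\mathcal G$ has girth greater than $4T$. For every split $S$, there is a signal $g$ supported on an independent set with*
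$$\mathrm{sc}_S(g)\ge\frac{KT}{K+T},\qquad \mathrm{sc}_\infty(g)\le2.$$

*(b) Fix $K$, $m\ge2$ and $\tau>0$. Take any sequence of $D$-regular graphs with girth tending to infinity. Give each a split $S$ and a labeling $y$ with values in a fixed finite set. Then there are linear encoders $F$ with the following properties.*

1. *The frozen loss is asymptotically optimal: $\mathcal L_S(F)\to\mathcal L^\star$.*
2. *The embeddings are asymptotically independent of the labels. For every label $a$ and every continuous $\chi$,*
$$\frac1n\sum_{v:\,y_v=a}\Big(\chi(z_v)-\int\chi\,d\upsilon\Big)\to0,$$
*where the $z_v$ are the normalized rows of $P_+F$, of $P_-F$, or of the unaugmented output $(A+I)F$.*
3. *Under fresh views, the mean cosine of a positive pair is at most $3/K+o(1)$.*

One pair can therefore inflate a score by a factor of order $K$. This does not contradict the analysis of Anonymous (2027), which concerns a specific generative model. It shows that no rule for selecting one pair works for all features. A second pair removes the obstruction.

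**Theorem 3.2 (Two pairs suffice).** *Every $D$-regular graph has a schedule $\mathcal S$ of two splits with*
$$\tfrac1{72}\,Q_\infty\preceq Q_{\mathcal S}\preceq2^{17}Q_\infty.$$
*Consequently $2^{-17}\mathrm{sc}_\infty(f)\le\mathrm{sc}_{\mathcal S}(f)\le72\,\mathrm{sc}_\infty(f)$ for every $f\in\mathbb R^n$.*

We apply this to training with whitened outputs. Suppose $M$ is injective on the column space $\mathcal X$ of $X$. Let $\mu_1\ge\mu_2\ge\cdots$ be the generalized eigenvalues of $(M^2,Q_\infty)$ on $\mathcal X$. These are the successive maxima of the fresh score. Choose eigenvectors $f_j$ with $Mf_j$ orthonormal. For $k<\dim\mathcal X$, let $\Pi$ project onto $\mathrm{span}(Mf_1,\dots,Mf_k)$, an optimal representation of width $k$ under fresh views.

**Corollary 3.3 (Selective feature learning with frozen views).** *For the schedule of Theorem 3.2 and any such $X$, let $F=XW$ minimize the alignment loss $\mathrm{tr}(F^\top N_{\mathcal S}F)$ subject to $(MF)^\top MF=I_k$. Then*
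$$\frac1k\|(I-\Pi)MF\|_{\mathrm F}^2\le2^{24}\,\frac{\mu_{k+1}}{\mu_k}.$$

The leakage into weakly correlated features is thus controlled by a ratio of scores, however many such features there are. We next allow a positive bias.

**Theorem 3.4 (Thresholded neurons).** *There is an absolute constant $C$ for which the following hold.*

*(a) For every $D$-regular graph and every $R\ge1$, some schedule of $R$ splits satisfies*
$$\|\Delta^{\mathcal S}(f,b)-\Delta^\infty(f,b)\|^2\le\frac{C\log(KR)}{RK}\|f\|^2\qquad\text{for all } f\in\mathbb R^n,\ b\ge0.$$

*(b) Suppose the girth is at least $7$ and $1\le R\le K/2-1$. For every schedule of $R$ splits, there are $f\ne0$ and $b>0$ with*
$$\Delta^{\mathcal S}(f,b)=0,\qquad\|\Delta^\infty(f,b)\|^2\ge\frac{\|f\|^2}{500RK}.$$
*Wherever this neuron fires, it outputs $b$ in every frozen view, while its fresh disagreement is at least $0.3\,b$.*

**Remark 1 (Comparison with linear neurons).** Let $h=\phi_b(Mf/(2K+2))$ be the output on the average of the two views, and call $K\|h\|^2/\|f\|^2$ the *gain*. By (1), the gain of a linear neuron is comparable to its fresh score.

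Fix $p\in[1/K,1]$. By (a), $O(p^{-1}\log K)$ pairs give error at most $0.1\|h\|$ for all neurons of gain at least $p$. The neuron built for (b) has gain $\Theta(1/R)$, so $\Omega(1/p)$ pairs are necessary. Part (a) also gives some support to freezing: one well-chosen pair handles all neurons whose gain exceeds a large multiple of $\log K$.

**Remark 2 (Proof techniques and novelty).** (i) Theorem 3.1 adapts truncated tree eigenfunctions (Nilli, 1991) and Gaussian waves (Csóka et al., 2015). The balance of each split keeps them from cancelling under aggregation. (ii) Theorem 3.2 combines the lower barrier of Batson et al. (2012) with the multivariate method of Marcus et al. (2015). The new step treats two draws at once. This lets the barrier move past a root of the current polynomial, which the usual step forbids. (iii) Theorem 3.4 applies the local lemma to connected sets, as in Bilu & Linial (2006). A contraction argument supplies uniformity over signals.

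## 4 Selecting Two Frozen Pairs

The main tool is a statement about arbitrary random vectors.

**Theorem 4.1 (Two draws from each distribution).** *Let $x_1,\dots,x_n$ be finitely supported random vectors in $\mathbb R^d$, and let $H\succeq0$. Suppose that, for some $0<\varepsilon<6/5$,*
$$H+\sum_i\mathbb E\,x_ix_i^\top=I,\qquad \mathbb E\|x_i\|^2\le\varepsilon\quad\text{for all } i.$$
*Then there are $x_i',x_i''$ in the support of $x_i$ with*
$$H+\frac12\sum_i\big(x_i'x_i'^\top+x_i''x_i''^\top\big)\succeq\frac{6-5\varepsilon}{36}\,I.$$

**Excluding spurious features.** Take $x_v=Q_\infty^{-1/2}s_v$ for a fresh split, and $H=Q_\infty^{-1/2}M^2Q_\infty^{-1/2}/K$. By (1) we may take $\varepsilon=1$, so two splits achieve $Q_{\mathcal S}\succeq Q_\infty/36$. By Theorem 3.1(a), one draw cannot give any positive absolute constant at $\varepsilon=1$.

On vertex-transitive graphs the cap in the score is unnecessary for this bound. Whiten by $N_\infty$ on its range and take $H=0$. The numbers $\mathbb E\|x_v\|^2$ are then equal and sum to at most $n$. Hence two splits achieve $N_{\mathcal S}\succeq N_\infty/36$.

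**Retaining real features.** To obtain the upper bound as well, we first give each node a list of boundedly many splits that together approximate fresh views. We then apply Theorem 4.1 to these lists. Any choice from them satisfies the upper bound.

## 5 Conclusion

For linear neurons on regular graphs, two frozen pairs of neighborhood halves reproduce fresh scores up to absolute constants, and one pair does not. Thresholded neurons of gain $p\in[1/K,1]$ need about $1/p$ pairs.

These results concern objectives and their minimizers, not the trajectory of gradient descent. The schedules are shown to exist, but we give no efficient algorithm or experiments, and the constants are large. Irregular graphs, deeper encoders and the logarithmic gap in Theorem 3.4 remain open.

## REFERENCES

Anonymous. Understanding feature learning in graph contrastive learning: Neighborhood correlation and theory-guided augmentation. Under review at *ICLR*, 2027.

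J. Batson, D. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 2006.

M. Bownik. Selector form of Weaver's conjecture and frame sparsification. arXiv:2405.18235, 2024.

A. Brown, A. Laddha, and M. Singh. Maximizing the minimum eigenvalue in constant dimension. arXiv:2401.14317, 2024.

X. Chen and B. Liu. Explicit bounds for restricted invertibility with prescribed group cardinalities. arXiv:2610.15583, 2026.

E. Csóka, B. Gerencsér, V. Harangi, and B. Virág. Invariant Gaussian processes and independent sets on regular graphs of large girth. *Random Struct. Algorithms*, 2015.

A. Jadbabaie, A. Saberi, and S. Sra. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855, 2026.

R. Kyng, K. Luh, and Z. Song. Four deviations suffice for rank 1 matrices. *Adv. Math.*, 2020.

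M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.*, 2015.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families III: Sharper restricted invertibility estimates. *Israel J. Math.*, 2022.

A. Nilli. On the second eigenvalue of a graph. *Discrete Math.*, 1991.

J. Robinson et al. Can contrastive learning avoid shortcut solutions? *NeurIPS*, 2021.

R. Sato, M. Yamada, and H. Kashima. Constant time graph neural networks. arXiv:1901.07868, 2019.

N. Saunshi et al. Understanding contrastive learning requires incorporating inductive biases. *ICML*, 2022.

L. Shan, N. Wang, J. Zhao, D. Jin, and D. He. Revisiting positive samples in graph contrastive learning: From the perspective of message passing. arXiv:2606.10284, 2026.

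A. Shidani et al. Poly-view contrastive learning. arXiv:2403.05490, 2024.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.

Y. Zhu et al. Deep graph contrastive representation learning. *ICML Workshop on Graph Representation Learning and Beyond*, 2020.

## OVERVIEW OF THE APPENDIX

Section A collects preliminaries. Section B proves Theorem 3.1, and Section C proves Theorem 4.1. Section D deduces Theorem 3.2 and Corollary 3.3. Section E proves Theorem 3.4.

## A PRELIMINARIES AND NOTATIONS

Put $\beta=D/(D-1)$. The letter $C$ denotes absolute constants that may change from line to line.

**Proof of (1).** On $\mathcal N(v)$, a fresh row has covariance
$$\mathbb E\,s_vs_v^\top=\beta\,(I-\mathbf 1\mathbf 1^\top/D).\tag{2}$$
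Summing over $v$ gives $N_\infty=(D^2I-A^2)/(D-1)$. Let $\theta=2(D-1)/D$. An eigenvalue $a$ of $A$ gives an eigenvalue $q$ of $Q_\infty$ with
$$(D-1)q=D^2-a^2+\theta(a+2)^2\ge D^2-\frac{4\theta}{\theta-1}\ge D^2-9\ge D(D-1).$$
Also $q\le\beta D+2(D+2)^2/D\le4D$, since $D\ge10$. ∎

**Stable polynomials.** A real polynomial $p$ is *stable* if it has no zero with all coordinates in the open upper half-plane. A real point $z$ is *above the roots* of $p$ if $p>0$ on $z+\mathbb R_{\ge0}^n$. Write $\Phi_p^j=\partial_jp/p$.

We use the following known facts.

**(F1)** If $B_0$ is symmetric and $B_i\succeq0$, then $\det(B_0+\sum z_iB_i)$ is stable or zero. The operator $1+\partial_i$ preserves stability. Fixing a variable at a real value gives a stable or zero polynomial. Above the roots of a stable $p$, each $\Phi_p^j$ is nonnegative and is nonincreasing in every coordinate. See Marcus et al. (2015, Section 3 and the barrier lemmas of Section 5). They treat $1-\partial_i$, and our sign follows by substituting $-z$ for $z$.

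**(F2)** Let the $x_i$ be independent and finitely supported, and let $B_0\succeq0$. The expected characteristic polynomial of $B_0+\sum x_ix_i^\top$ is real-rooted. Some outcome has smallest eigenvalue at least its smallest root (Marcus et al., 2015, Theorem 4.5; 2022, Theorem 2.7). Here $B_0$ is regarded as a sum of deterministic rank-one terms.

**(F3)** Let $B_i\succeq0$ satisfy $\sum B_i\preceq I$ and $\mathrm{tr}\,B_i\le\varepsilon$, and group the indices into pairs. Some set $J$ containing one index from each pair satisfies
$$\Big\|\sum_{i\in J}B_i-\frac12\sum_iB_i\Big\|\le2\sqrt\varepsilon+\varepsilon$$
(Bownik, 2024, Theorem 1.5).

**(F4)** Let $\epsilon_i$ be independent uniform signs, and let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$. For convex increasing $\Psi$ and $t$ ranging over a bounded set,
$$\mathbb E\,\Psi\Big(\tfrac12\sup_t\Big|\sum\epsilon_i\varphi_i(t_i)\Big|\Big)\le\mathbb E\,\Psi\Big(\sup_t\Big|\sum\epsilon_it_i\Big|\Big)$$
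(Ledoux & Talagrand, 1991, Theorem 4.12).

## B ONE FROZEN PAIR

**Proof of Theorem 3.1(a).** Fix a node $u$. Suppose $w$ is at distance $2t$ from $u$, where $0\le t<T$. Write the unique shortest path as $u=u_0,v_1,u_1,\dots,v_t,u_t=w$, and put
$$g_u(w)=\prod_{i=1}^t\frac{-S_{v_iu_{i-1}}S_{v_iu_i}}{D-1}.$$
Set $g_u=0$ elsewhere. By the girth assumption, the support is an independent set. Each level $t\ge1$ has $D(D-1)^{2t-1}$ nodes and contributes $\beta$ to the squared norm. Thus
$$G:=\|g_u\|^2=1+(T-1)\beta.$$

Let $v$ be at distance $2t+1$ from $u$, with parent $p$. If $t<T-1$, each child $c$ of $v$ has $g_u(c)=-S_{vp}S_{vc}\,g_u(p)/(D-1)$. Balance gives $\sum_cS_{vc}=-S_{vp}$. Therefore
$$(Sg_u)_v=0,\qquad(Ag_u)_v=\beta g_u(p).$$
If $t=T-1$, both entries have absolute value $|g_u(p)|$. All other entries of $Sg_u$ and $Ag_u$ vanish.

On each of these $T$ odd levels, $\sum_vg_u(p)^2=D$. Since $g_u$ and $Ag_u$ have disjoint supports,
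$$\|Sg_u\|^2=D,\qquad\|Mg_u\|^2=D\big(1+(T-1)\beta^2\big)+4G.$$
The second quantity lies between $DT$ and $(D\beta+4)G$. The lower bound gives $\mathrm{sc}_S(g_u)\ge KT/(K+T)$. The upper bound and (1) give $\mathrm{sc}_\infty(g_u)\le\beta+4/D\le2$. ∎

**Proof of Theorem 3.1(b).** Let $T\to\infty$ so slowly that the girth exceeds $4T$ and $D^{4T}/n\to0$. Let the columns of $F$ be independent copies of $f=\sum_u\xi_ug_u$, where the $\xi_u$ are independent standard Gaussians.

*Local covariance.* The value $|g_u(w)|$ depends only on the distance from $u$ to $w$, so $\mathrm{Var}\,f_v=G$. Likewise $\mathrm{Var}(Sf)_v=D$. By parity, $f_v$ is uncorrelated with its neighbors.

For distinct $w,w'\in\mathcal N(v)$, the product $g_u(w)g_u(w')$ equals $S_{vw}S_{vw'}$ times a number determined by the distances from $u$ to $w$ and $w'$. Hence the covariance of $f$ on $\mathcal N(v)$ has the form $\alpha I-c\,s_vs_v^\top$. The two variances give $\alpha-c=G$ and $\alpha-cD=1$. Thus
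$$c=\frac{G-1}{D-1},\qquad\alpha\ge G\ge T.$$

Let $s$ be any balanced sign vector on $\mathcal N(v)$. Then $(Mf)_v$ and $\langle s,f\rangle$ are uncorrelated, with variances $\alpha D+4G$ and $\alpha D-c\langle s,s_v\rangle^2$. The two views defined by $s$ therefore have equal positive variances. Their correlation $r(s)$ satisfies
$$0\le r(s)\le\frac{4G+c\langle s,s_v\rangle^2}{(D+4)G},\qquad r(s_v)\ge\frac{T-1}{T+1}.$$
By (2), $\mathbb E_s\langle s,s_v\rangle^2=\beta D$. Hence $\mathbb E_s\,r(s)\le(4+\beta^2)/(D+4)\le3/K$.

*Expectations.* Each row named in the theorem is a nondegenerate isotropic Gaussian vector, so its normalization has law $\upsilon$. Since $r(s_v)\to1$ uniformly in $v$, the expected frozen cosine tends to $1$.

The coordinates of $x/\|x\|$ have Gaussian mean zero. Their Hermite expansions show that the expected cosine at correlation $r\ge0$ is at most $r$. The expected fresh cosine is therefore at most $3/K$.

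*Concentration.* Consider the two mean cosines and the averages in property 2. Each is an average of bounded terms, and the term at $v$ depends only on Gaussians within distance $2T-1$ of $v$. Each average thus has variance $O(D^{4T}/n)\to0$.

Chebyshev's inequality, with a diagonal argument over a countable dense set of functions $\chi$, gives realizations along which all these averages approach their expectations. This proves properties 2 and 3. It also shows that the frozen cosine tends to $1$ and that $\pi\to\upsilon$ weakly. The second term of $\mathcal L_S$ is weakly continuous in $\pi$, so property 1 follows. ∎

## C THE TWO-DRAW LOWER BOUND

For a univariate polynomial $r$, define the linear functional
$$\mathcal Dr=(r+2r'+r'')(-1/3).$$

**Lemma C.1.** *Let $r(t)=\prod_l(1+b_lt)$, where $b_l\ge0$ and $\sum_lb_l\le18/5$. Then $\mathcal D(tr)\ge0$ and $\mathcal Dr\ge1$.*

**Proof.** Direct differentiation gives
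$$\mathcal D(tr)=\big(\tfrac53r+\tfrac43r'-\tfrac13r''\big)(-1/3).$$
This expression is symmetric in the $b_l$ and affine in each. Among its minimizers on the simplex, choose one with the fewest nonzero coordinates.

These coordinates are all equal. Indeed, when two of them vary with a fixed sum, the expression is affine in their product. If the coefficient of the product is nonnegative, merging them gives a minimizer with smaller support. If it is negative and they differ, averaging them lowers the value.

We may therefore take $r=(1+3xt)^k$ with $x\ge0$ and $w:=kx\le6/5$. For $k=0$ the value is $5/3$. For $k=1$ it is $\frac53(1-w)+4w>0$. For $k\ge2$ it is
$$(1-x)^{k-2}\Big[\tfrac53(1-x)^2+4w-3w^2-wx\Big].$$
Here $x\le w/2<1$, and for fixed $w$ the bracket decreases in $x$. At $x=w/2$ the bracket equals $(20+28w-37w^2)/12$. This function is concave and is positive at $w=0$ and $w=6/5$. The first claim follows.

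The first claim applies to every partial product of $r$. So multiplying in the factors $1+b_lt$ one at a time never decreases $\mathcal D$. Since $\mathcal D1=1$, the second claim follows. ∎

**Lemma C.2.** *Let $p$ be stable, let $z$ be above its roots, and suppose $\Phi_p^i(z)\le18/5$. Put $q=(1+\partial_i)^2p$ and $z'=z-e_i/3$. Then $z'$ is above the roots of $q$, and $\Phi_q^j(z')\le\Phi_p^j(z)$ for every $j$.*

**Proof.** By (F1),
$$g(t):=p(z+te_i)=p(z)\prod_k(1+t/y_k),$$
where $y_k>0$ and $\sum_k1/y_k=\Phi_p^i(z)$. Lemma C.1 gives $q(z')=\mathcal Dg\ge p(z)>0$. By monotonicity of $\Phi_p^i$, the same argument applies at every point of $z+\mathbb R_{\ge0}^n$. Hence $z'$ is above the roots of $q$.

Now let $\rho(t)=\Phi_p^j(z+te_i)$. When all coordinates lie in the upper half-plane, factoring $p$ in its $j$th variable gives $\operatorname{Im}\Phi_p^j\le0$. Since $g$ has only real roots, continuity gives $\operatorname{Im}\rho(t)\le0$ whenever $\operatorname{Im}t>0$. A real rational function with this property has only simple real poles, with nonnegative residues, and has the form
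$$\rho(t)=a_0-ct+\sum_k\frac{a_k}{t+y_k},\qquad c\ge0,\quad a_k\ge0\ \ (k\ge1).$$
Since $\rho\ge0$ on $[0,\infty)$, we have $c=0$.

Put $g_k=g/(t+y_k)$. Lemma C.1 gives $\mathcal Dg-y_k\mathcal Dg_k=\mathcal D(tg_k)\ge0$. Therefore
$$\partial_jq(z')=\mathcal D(\rho g)=a_0\mathcal Dg+\sum_ka_k\mathcal Dg_k\le\Big(a_0+\sum_k\frac{a_k}{y_k}\Big)\mathcal Dg=\Phi_p^j(z)\,q(z').\qquad∎$$

**Proof of Theorem 4.1.** Let $B_i=\mathbb E\,x_ix_i^\top$, and draw all the $x_i',x_i''$ independently. Fix $y\le y_0:=(6-5\varepsilon)/18$, and put
$$p(z)=\det\Big(2H-yI+\sum_iz_iB_i\Big).$$
If all $z_i\ge1/3$, the matrix is at least $(1/3-y)I\succeq(5\varepsilon/18)I$. So $p$ is stable and $\frac13\mathbf 1$ is above its roots. Moreover,
$$\Phi_p^i(\tfrac13\mathbf 1)\le\frac{18}{5\varepsilon}\,\mathrm{tr}\,B_i\le\frac{18}5.$$
Applying Lemma C.2 for $i=1,\dots,n$ shows that $\big(\prod_i(1+\partial_i)^2p\big)(0)>0$.

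For any matrix $Y$, the rank-one determinant formula gives
$$\mathbb E\det(Y+x_ix_i^\top)=(1+\partial_t)\det(Y+tB_i)\big|_{t=0}.$$
Using it twice for each $i$, we obtain
$$\mathbb E\det\Big(2H+\sum_i(x_i'x_i'^\top+x_i''x_i''^\top)-yI\Big)=\Big(\prod_i(1+\partial_i)^2p\Big)(0)>0.$$
The expected characteristic polynomial therefore has no root in $(-\infty,y_0]$. Apply (F2) and divide by $2$. ∎

## D TWO FROZEN PAIRS

**Proof of Theorem 3.2.** Represent a possible row $s$ by $x=Q_\infty^{-1/2}s$, so that $\|x\|^2\le1$ by (1). Let $H=Q_\infty^{-1/2}M^2Q_\infty^{-1/2}/K$. Given a list of $L$ rows at each node, with repetitions allowed, put
$$E_L=\frac1L\sum_v\ \sum_{x\text{ in the list of }v}xx^\top.$$

*Shortening the lists.* Approximate the uniform distributions by dyadic frequencies. For some power of two $L>2^{16}$, this gives lists with $\|H+E_L-I\|\le0.02$.

Suppose $E_L\preceq2I$. Pair the entries within each list, and apply (F3) to the matrices $xx^\top/(2L)$ with $\varepsilon=1/(2L)$. The selected entries form lists of length $L/2$ with
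$$\|E_{L/2}-E_L\|\le\frac8{\sqrt{2L}}+\frac2L\le\frac6{\sqrt L}.$$
Repeat until the length is $L_0=2^{16}$. The errors sum to at most $6\sum_{j\ge17}2^{-j/2}<0.06$. Hence $E_L\preceq2I$ throughout, and $B:=H+E_{L_0}$ satisfies
$$\tfrac{11}{12}I\preceq B\preceq\tfrac{13}{12}I.$$

*Choosing two entries.* Apply Theorem 4.1 to the uniform distributions on the lists and to $H$, after whitening by $B$. We may take $\varepsilon=12/11$. The two entries chosen at each node define two splits with
$$Q_\infty^{-1/2}Q_{\mathcal S}Q_\infty^{-1/2}\succeq\tfrac1{66}B\succeq\tfrac1{72}I.$$
Every chosen vector belongs to its list. So the same matrix is at most $H+L_0E_{L_0}\preceq L_0B\preceq2^{17}I$. ∎

**Proof of Corollary 3.3.** Under the constraint, $\mathrm{tr}(F^\top Q_{\mathcal S}F)$ equals the alignment loss plus $k/K$. Expand $F$ in the basis $(f_j)$, and compare it with the feasible encoder $F_\star=(f_1,\dots,f_k)$:
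$$\frac{\|(I-\Pi)MF\|_{\mathrm F}^2}{\mu_{k+1}}\le\mathrm{tr}(F^\top Q_\infty F)\le72\,\mathrm{tr}(F_\star^\top Q_{\mathcal S}F_\star)\le72\cdot2^{17}\,\frac k{\mu_k}.\qquad∎$$

## E THRESHOLDED NEURONS

For an interval $J$, let $\psi_J(x)$ be the length of $[-|x|,|x|]\setminus J$. This function is $2$-Lipschitz and vanishes at $0$. Let $s_{v,r}$ be row $v$ of $S_r$, and define
$$e_v(f,J)=\frac1R\sum_r\psi_J(\langle s_{v,r},f\rangle)-\mathbb E\,\psi_J(\langle s_v,f\rangle).$$
The derivative of $\phi_b$ is $0$ on $(-b,b)$ and $1$ outside $[-b,b]$. Hence
$$\Delta_v^{\mathcal S}-\Delta_v^\infty=\frac{e_v(f,J_v)}{2K+2},\qquad J_v=(2K+2)[-b,b]-(Mf)_v.\tag{3}$$

Join two nodes if they have a common neighbor. Below, *connected* refers to this auxiliary graph, whose degrees are less than $D^2$. Call $f$ *admissible* for a node set $U$ if it is supported on $\mathcal N(U)$ and $\|f|_{\mathcal N(v)}\|\le1$ for all $v\in U$. Put $\Lambda=\log(DR)$.

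**Lemma E.1.** *There is a schedule of $R$ splits with the following property. For every connected $U$, every admissible $f$ and all intervals $J_v$,*
$$\sum_{v\in U}e_v(f,J_v)^2\le\frac CR\big(D\|f\|^2+\Lambda|U|\big).\tag{4}$$

**Proof.** Draw all rows independently and uniformly. Fix a connected set $U$ of size $k$.

*Fixed parameters.* Fix the intervals, a unit vector $g\in\mathbb R^U$ and a radius $\rho$. All suprema below are over admissible $f$ with $\|f\|\le\rho$. Let $Y=\sup_f|\sum_vg_ve_v(f,J_v)|$.

Symmetrize, which costs a factor $2$. Then apply (F4) to the maps $t\mapsto g_v\psi_{J_v}(t/g_v)/2$, omitting nodes with $g_v=0$. The rows are symmetric random vectors, so they absorb the random signs. For $\lambda>0$ this gives
$$\mathbb E\,e^{\lambda Y}\le\mathbb E\exp\Big(\frac{8\lambda}R\sup_f\Big|\sum_{v,r}g_v\langle s_{v,r},f\rangle\Big|\Big).$$

A uniform balanced row can be generated by choosing a uniform perfect matching of $\mathcal N(v)$ and giving each matched pair opposite random signs. By Jensen's inequality, replacing each sign by $\sqrt{\pi/2}$ times a standard Gaussian can only increase the expectation of a convex function. Given the matching, the resulting Gaussian vector has covariance at most $\pi I$. Increasing the covariance to $\pi I$ again can only increase the expectation. Therefore
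$$\mathbb E\,e^{\lambda Y}\le\mathbb E\,e^{8\lambda\sqrt{\pi/R}\,Y'},\qquad Y'=\sup_f\Big|\sum_vg_v\langle\gamma_v,f\rangle\Big|,$$
where the $\gamma_v$ are independent standard Gaussian vectors on $\mathcal N(v)$.

Cauchy–Schwarz gives $\mathbb EY'\le\rho\sqrt D$. Admissibility makes $Y'$ a $1$-Lipschitz function of $(\gamma_v)$. Gaussian concentration then gives $\mathbb E\,e^{\lambda Y'}\le e^{\lambda\rho\sqrt D+\lambda^2/2}$, and so
$$\Pr\big[Y>8\sqrt{\pi/R}\,(\rho\sqrt D+t)\big]\le e^{-t^2/2}.\tag{5}$$

*Union bound.* An admissible $f$ has $\|f\|\le\sqrt k$ and $|\langle s,f\rangle|\le\sqrt D$ for every possible row $s$ at $v\in U$. We discretize the three parameters as follows.

- Intersect each $J_v$ with $[-\sqrt D,\sqrt D]$ and round its endpoints to multiples of $R^{-1/2}$. This changes $e_v$ by at most $4R^{-1/2}$ and leaves $O(DR)$ choices per node.
- Take $g$ in a $\frac12$-net of the unit sphere, of size at most $5^k$. Maximizing over the net recovers Euclidean norms up to a factor $2$.
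- Take $\rho=j/\sqrt D$ with $1\le j\le\lceil\sqrt{Dk}\rceil$.

There are at most $e^{C\Lambda k}$ combinations. Apply (5) with $t$ a large multiple of $\sqrt{\Lambda k}$. It follows that, with probability at least $1-D^{-5k}$, inequality (4) holds on $U$ for all admissible $f$ and all intervals.

*Local lemma.* The failure event for $U$ depends only on the rows at nodes of $U$. Each node lies in at most $(eD^2)^k\le D^{3k}$ connected sets of size $k$. Put $x_U=D^{-4|U|}$. Then $\sum_{U\ni v}x_U\le1/9$ for each $v$, and
$$x_U\prod_{U'\cap U\ne\emptyset}(1-x_{U'})\ge D^{-4|U|}(8/9)^{|U|}\ge D^{-5|U|}.$$
By the asymmetric Lovász local lemma, some schedule avoids all failure events. ∎

**Proof of Theorem 3.4(a).** Use the schedule of Lemma E.1. Fix $f$ and $b$, and keep the intervals of (3) fixed throughout. For $j\in\mathbb Z$, let
$$V_j=\{v:2^{j-1}<\|f|_{\mathcal N(v)}\|\le2^j\}.$$
Nodes in no $V_j$ have $e_v=0$.

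Obtain $f^j$ from $f$ by keeping only the entries in $\mathcal N(V_j)$ of absolute value at least $2^j/(D\sqrt R)$. For $v\in V_j$, replacing $f$ by $f^j$ changes $e_v$ by at most $4\cdot2^j/\sqrt R$.

Distinct connected components $U$ of $V_j$ have disjoint neighborhoods, and $2^{-j}f^j|_{\mathcal N(U)}$ is admissible for $U$. Apply (4) to each component, with the intervals scaled by $2^{-j}$, and sum:
$$\sum_{v\in V_j}e_v(f,J_v)^2\le\frac CR\big(D\|f^j\|^2+\Lambda4^j|V_j|\big).$$

An entry $f_u$ is kept in $f^j$ only if $2^j/(D\sqrt R)\le|f_u|\le2^j$. This holds for $O(\Lambda)$ values of $j$, so $\sum_j\|f^j\|^2\le C\Lambda\|f\|^2$. Also,
$$\sum_j4^j|V_j|\le4\sum_v\|f|_{\mathcal N(v)}\|^2=4D\|f\|^2.$$
Hence $\sum_ve_v^2\le CD\Lambda\|f\|^2/R$, and (3) completes the proof. ∎

**Proof of Theorem 3.4(b).** Put $\eta=(R+1)/K\in[2/K,1/2]$. In $\mathbb R^{\mathcal N(v)}$, let $\Pi_v$ project onto the span of $\mathbf 1,s_{v,1},\dots,s_{v,R}$. Write $\ell_{vu}$ for its diagonal entries.

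Since $\sum_u\ell_{vu}\le R+1$ for every $v$, some node $u$ has $\sum_{v\in\mathcal N(u)}\ell_{vu}\le R+1$. At least $K$ neighbors $v$ of $u$ then have $\ell_{vu}\le\eta$. Choose a set $U$ of $k=\lfloor1/\eta\rfloor\ge K/(4R)$ such neighbors.

*The signal.* For $v\in U$, put
$$w_v=\frac{(I-\Pi_v)\delta_u}{1-\ell_{vu}},$$
where $\delta_u$ is the indicator of $u$. This vector is orthogonal to $\mathbf 1$ and to every frozen row at $v$. It satisfies $w_v(u)=1$ and $\|w_v\|^2=(1-\ell_{vu})^{-1}\le1+2\eta\le2$. In particular, all its entries lie in $[-1,1]$.

Define
$$f=(1-2/K)\,w_v+(2/K)\,\mathbf 1\quad\text{on }\mathcal N(v),\ v\in U,$$
and $f=0$ elsewhere. These neighborhoods meet only at $u$, where each formula gives $1$, so $f$ is well defined. We have $\|f\|_\infty\le1$ and
$$1\le\|f\|^2\le1+k(2\eta+8/K)\le7.$$

*Frozen views.* Take $b=1/(K+1)$. Since the girth is at least $7$, the closed neighborhood of a node outside $U$ contains at most one nonzero entry of $f$. The neuron is therefore silent there under every split. At $v\in U$ we have $f_v=0$, and each frozen half of $\mathcal N(v)$ sums to $2$. Every frozen output at $v$ is thus $\phi_b(2b)=b$, so $\Delta^{\mathcal S}=0$.

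*Fresh views.* At $v\in U$, a fresh row $s$ gives the inputs $(2\pm\zeta)b$, where $\zeta=(1-2/K)\langle s,w_v\rangle/2$. The two outputs differ by at least $|\zeta|b$. By (2),
$$\mathbb E|\langle s,w_v\rangle|\ge\mathbb E\,s(u)\langle s,w_v\rangle=\beta\ge1.$$
Since $K\ge5$, it follows that $\Delta_v^\infty\ge0.3\,b$. Therefore
$$\|\Delta^\infty\|^2\ge\frac{0.09\,k}{(K+1)^2}\ge\frac1{64RK}\ge\frac{\|f\|^2}{500RK}.$$
Finally, the gain of this neuron is $Kkb^2/\|f\|^2=\Theta(1/R)$, as used in Remark 1. ∎
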